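# A short proof of stationarity and ergodicity for the Student's $t$ mixture autoregressive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Student's $t$ mixture autoregressive model of Meitz, Preve and Saikkonen has an explicit stationary distribution and is ergodic for all admissible parameter values. A short self-contained proof of this theorem is given. A time reversal identity yields the stationary density and also shows that, from any initial value, the forecast densities are bounded by a multiple of it. Ergodicity then follows by expanding a square and summing a telescoping series. No recurrence theory, minorization, coupling, or truncation is needed. The same argument shows that forecasts of every integrable function converge from every initial value.

## 1 Introduction

Stationary distributions of nonlinear autoregressions can rarely be written down. The Gaussian mixture autoregressions of Glasbey (2001) and Kalliovirta et al. (2015) are an exception, and so is the Student's $t$ mixture autoregressive (StMAR) model of Meitz et al. (2018) (for a model with components of both kinds, see Virolainen (2020)). The main result of Meitz et al. (2018), their Theorem 2, says that the StMAR process has a mixture of $t$–distributions as its stationary distribution and is ergodic.

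The difficulty in this result lies in ergodicity. Meitz et al. (2018) show that the $p$–step transition density of a $p$th order model is positive, and refer to Kalliovirta et al. (2015) for the rest. That argument passes through irreducibility, aperiodicity, and Harris recurrence to the convergence theory of Meyn and Tweedie (2009, Ch. 13).

More direct routes from a positive density to convergence, an implication that goes back to Doob (1948), are also available. Asmussen and Glynn (2011) obtain the Harris recurrence step from the ergodic theorem. Kulik and Scheutzow (2015) construct a coupling and prove that it succeeds by means of the martingale and ergodic theorems. The most elementary route we know of is that of Forré (2026, Theorem B). He first considers distributions dominated by a multiple of the stationary one, and derives from positivity a uniform lower bound for the overlap of their images. He then renormalizes the positive and negative parts of a difference of distributions to obtain a contraction, and argues by contradiction. General initial distributions are reached by truncation.

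In this paper, we prove the theorem from two identities. The first expresses the symmetry of the model under time reversal. It gives stationarity, and it also gives domination from every initial value, so that there is nothing to truncate. The second is obtained by expanding a square. It replaces the overlap bound, the renormalization, and the contraction argument, and it lets us use positivity of the transition density without ever bounding that density from below.

The ingredients have precedents. That a Markov transition preserves domination by the stationary distribution is also central in Forré (2026). The second identity is a form of the familiar formula for the decrease of the chi-square distance along a Markov chain (see, e.g., Fill (1991)), and it reflects the reversed martingale structure of likelihood ratios studied by Lynch and Sethuraman (1999). Decreasing divergences were used to prove convergence by Rényi (1961) for finite chains and by Yu (2008) for the data augmentation algorithm. What we add is the domination bound for the StMAR model and a direct way of concluding: the second identity is summed over time, and dominated convergence does the rest.

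We close the introduction with some notation. Vectors are columns, $(y,\boldsymbol{x})$ is the vector $\boldsymbol{x}$ with the scalar $y$ placed on top, and $\mathbf{1}_d=(1,\ldots,1)\in\mathbb{R}^d$. The matrix $R$ reverses the order of the coordinates of a vector. We write $t_d(\cdot\,;\boldsymbol{\mu},\mathbf{\Gamma},\nu)$ for the $d$–dimensional Student's $t$ density with mean $\boldsymbol{\mu}$, covariance matrix $\mathbf{\Gamma}$, and $\nu>2$ degrees of freedom; its formula is recalled in the Appendix. The total variation norm is $\|\cdot\|$, and 'almost every' refers to Lebesgue measure.

## 2 Linear autoregressions and Student's $t$–distribution

Each component of the mixture is described by parameters $\varphi_0\in\mathbb{R}$, $\boldsymbol{\varphi}=(\varphi_1,\ldots,\varphi_p)\in\mathbb{S}^p$, $\sigma>0$, and $\nu>2$. Here $\mathbb{S}^p$ consists of the vectors for which $1-\sum_{i=1}^p\varphi_iz^i$ has no zero in $|z|\le1$. Let $z_t$ be the stationary solution of

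$$
z_t=\varphi_0+\sum_{i=1}^p\varphi_iz_{t-i}+\sigma e_t, \tag{1}
$$

where the $e_t$ are independent standard normal variables. Denote its mean by $\mu$ and the covariance matrix of $d$ consecutive values by $\mathbf{\Gamma}_d$, a symmetric positive definite Toeplitz matrix. For $\boldsymbol{x}\in\mathbb{R}^p$, put $Q(\boldsymbol{x})=(\boldsymbol{x}-\mu\mathbf{1}_p)'\mathbf{\Gamma}_p^{-1}(\boldsymbol{x}-\mu\mathbf{1}_p)$ and

$$
\mu(\boldsymbol{x})=\varphi_0+\boldsymbol{\varphi}'\boldsymbol{x},\qquad
\sigma^2(\boldsymbol{x})=\frac{\nu-2+Q(\boldsymbol{x})}{\nu-2+p}\,\sigma^2. \tag{2}
$$

The following lemma contains all that we need about the $t$–distribution. It is standard (cf. Ding (2016) and the Appendix of Meitz et al. (2018)), and we verify it in the Appendix.

**Lemma 1.** *For all $y\in\mathbb{R}$ and $\boldsymbol{x}\in\mathbb{R}^p$,*

$$
t_{p+1}((y,\boldsymbol{x});\mu\mathbf{1}_{p+1},\mathbf{\Gamma}_{p+1},\nu)
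=t_p(\boldsymbol{x};\mu\mathbf{1}_p,\mathbf{\Gamma}_p,\nu)\;t_1(y;\mu(\boldsymbol{x}),\sigma^2(\boldsymbol{x}),\nu+p). \tag{3}
$$

*The last factor is bounded in $(y,\boldsymbol{x})$. The other two densities are unchanged when the coordinates of their arguments are reversed.*

## 3 Stationarity and ergodicity of the mixture model

### 3.1 The StMAR model

Take $M$ sets of parameters as in Section 2, distinguished by a subscript $m$, and positive weights $\alpha_1,\ldots,\alpha_M$ that sum to one. Define

$$
f(\boldsymbol{x})=\sum_{m=1}^M\alpha_m\,t_p(\boldsymbol{x};\mu_m\mathbf{1}_p,\mathbf{\Gamma}_{m,p},\nu_m) \tag{4}
$$

and

$$
k(y\mid\boldsymbol{x})=\sum_{m=1}^M\frac{\alpha_m\,t_p(\boldsymbol{x};\mu_m\mathbf{1}_p,\mathbf{\Gamma}_{m,p},\nu_m)}{f(\boldsymbol{x})}\;t_1(y;\mu_m(\boldsymbol{x}),\sigma_m^2(\boldsymbol{x}),\nu_m+p). \tag{5}
$$

Write $\boldsymbol{y}_t=(y_t,\ldots,y_{t-p+1})$. The StMAR process starts from a vector $\boldsymbol{y}_0$, and for $t=1,2,\ldots$ the conditional density of $y_t$ given all earlier observations is $k(\cdot\mid\boldsymbol{y}_{t-1})$. This is the model in equations (8), (9), and (11) of Meitz et al. (2018).

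### 3.2 The stationary distribution and convergence to it

Let $F$ be the distribution with density $f$, and let $P^t(\boldsymbol{x},\cdot)$ be the distribution of $\boldsymbol{y}_t$ when $\boldsymbol{y}_0=\boldsymbol{x}$. The next result is Theorem 2 of Meitz et al. (2018) (it and its corollary are proved in the Supplementary Material below).

**Theorem 1.** *Let $\boldsymbol{\varphi}_m\in\mathbb{S}^p$ and $\nu_m>2$ for $m=1,\ldots,M$. The vectors $\boldsymbol{y}_t$ of the StMAR process form a Markov chain on $\mathbb{R}^p$ for which $F$ is a stationary distribution. The chain is ergodic, that is,*

$$
\lim_{t\to\infty}\|P^t(\boldsymbol{x}_0,\cdot)-F\|=0\qquad\text{for every }\boldsymbol{x}_0\in\mathbb{R}^p.
$$

The word 'ergodic' is also used for aperiodic positive Harris chains, and for stationary processes whose shift-invariant events are trivial. The latter property is the one that the estimation theory of Meitz et al. (2018, Section 4) takes as its input. Both properties follow from Theorem 1, and its proof gives a further conclusion about forecasts.

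**Corollary 1.** *Under the conditions of Theorem 1 the following hold.*

*(i) For any initial distribution, the distribution of $\boldsymbol{y}_t$ converges to $F$ in total variation. In particular, $F$ is the only stationary distribution.*

*(ii) If $\int|h|f<\infty$, then $E[h(\boldsymbol{y}_t)\mid\boldsymbol{y}_0=\boldsymbol{x}_0]\to\int hf$ for every $\boldsymbol{x}_0\in\mathbb{R}^p$.*

*(iii) Every shift-invariant event has probability zero or one, and the chain is aperiodic and positive Harris recurrent.*

By part (ii), forecast moments of any order below $\min(\nu_1,\ldots,\nu_M)$ converge to the stationary moments from every initial value. In part (iii), Harris recurrence appears as a consequence of convergence, whereas the original proof needs it as a step towards convergence. Like the original proof, ours gives no rate.

The component distributions enter the proof only through Lemma 1. Its Gaussian counterpart holds with a constant conditional variance, so the same proof covers the models of Kalliovirta et al. (2015) and Virolainen (2020).

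## Appendix

### Factorization of the multivariate Student's $t$ density

With $\Gamma(\cdot)$ denoting the gamma function,

$$
t_d(\boldsymbol{x};\boldsymbol{\mu},\mathbf{\Gamma},\nu)
=\frac{\Gamma((\nu+d)/2)\,(\nu-2)^{\nu/2}}{\pi^{d/2}\,\Gamma(\nu/2)\,\det(\mathbf{\Gamma})^{1/2}}
\Bigl(\nu-2+(\boldsymbol{x}-\boldsymbol{\mu})'\mathbf{\Gamma}^{-1}(\boldsymbol{x}-\boldsymbol{\mu})\Bigr)^{-(\nu+d)/2}.
$$

**Proof of Lemma 1.** The linear map $(y-\mu,\boldsymbol{x}-\mu\mathbf{1}_p)\mapsto(y-\mu(\boldsymbol{x}),\boldsymbol{x}-\mu\mathbf{1}_p)$ has determinant one. As $e_t$ in (1) is independent of the past, this map turns the covariance matrix $\mathbf{\Gamma}_{p+1}$ into $\operatorname{diag}(\sigma^2,\mathbf{\Gamma}_p)$. Hence $\det\mathbf{\Gamma}_{p+1}=\sigma^2\det\mathbf{\Gamma}_p$, and the quadratic form in the density on the left of (3) equals $Q(\boldsymbol{x})+(y-\mu(\boldsymbol{x}))^2/\sigma^2$. Set

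$$
s^2=(\nu-2+Q(\boldsymbol{x}))\,\sigma^2=(\nu+p-2)\,\sigma^2(\boldsymbol{x}).
$$

The ratio of the first two densities in (3) is then

$$
\frac{\Gamma((\nu+p+1)/2)}{\pi^{1/2}\,\Gamma((\nu+p)/2)}\;\frac1s\Bigl(1+\frac{(y-\mu(\boldsymbol{x}))^2}{s^2}\Bigr)^{-(\nu+p+1)/2}
=t_1(y;\mu(\boldsymbol{x}),\sigma^2(\boldsymbol{x}),\nu+p).
$$

This is bounded because $s^2\ge(\nu-2)\sigma^2>0$. Invariance under reversal follows from $R\mathbf{1}_d=\mathbf{1}_d$ and $R\mathbf{\Gamma}_dR=\mathbf{\Gamma}_d$. $\qquad\blacksquare$

## Supplementary material

### Proofs

**Proof of Theorem 1.** The conditional distribution of $\boldsymbol{y}_t$ given the past is a fixed function of $\boldsymbol{y}_{t-1}$, so $\boldsymbol{y}_t$ is a time homogeneous Markov chain.

*Stationarity.* By (3) and (5),

$$
f(\boldsymbol{x})k(y\mid\boldsymbol{x})=\sum_{m=1}^M\alpha_m\,t_{p+1}((y,\boldsymbol{x});\mu_m\mathbf{1}_{p+1},\mathbf{\Gamma}_{m,p+1},\nu_m).
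$$

By Lemma 1, this function of $(y,\boldsymbol{x})$ is invariant under reversal, and so is $f$. Therefore, for all real $y_t,\ldots,y_{t-p}$,

$$
f(\boldsymbol{y}_{t-1})\,k(y_t\mid\boldsymbol{y}_{t-1})=f(\boldsymbol{y}_t)\,k(y_{t-p}\mid R\boldsymbol{y}_t). \tag{A1}
$$

Integrating over $y_{t-p}$ shows that if $\boldsymbol{y}_{t-1}$ has density $f$, then so does $\boldsymbol{y}_t$.

*Domination.* Given $\boldsymbol{y}_0$, the vector $\boldsymbol{y}_p$ has density $q(\boldsymbol{y}_0,\boldsymbol{y}_p)=\prod_{t=1}^pk(y_t\mid\boldsymbol{y}_{t-1})$. The weights in (5) sum to one, so Lemma 1 gives $0<k\le C$ for a constant $C$. By (A1), the $t$th factor of $q$ is thus at most $Cf(\boldsymbol{y}_t)/f(\boldsymbol{y}_{t-1})$, and

$$
0<q(\boldsymbol{x},\boldsymbol{y})\le C^pf(\boldsymbol{y})/f(\boldsymbol{x})\qquad\text{for all }\boldsymbol{x},\boldsymbol{y}\in\mathbb{R}^p. \tag{A2}
$$

Fix $\boldsymbol{x}_0$ and put $B=C^p/f(\boldsymbol{x}_0)$. Then $P^p(\boldsymbol{x}_0,\cdot)\le BF$, and further transitions preserve this inequality because $F$ is stationary. So for $t\ge p$ the distribution $P^t(\boldsymbol{x}_0,\cdot)$ has a density $g_tf$ with $0\le g_t\le B$.

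*Convergence.* We have $\int q(\boldsymbol{x},\boldsymbol{y})\,d\boldsymbol{y}=1$. The Markov property and stationarity give, for almost every $\boldsymbol{y}$,

$$
\int g_t(\boldsymbol{x})f(\boldsymbol{x})q(\boldsymbol{x},\boldsymbol{y})\,d\boldsymbol{x}=g_{t+p}(\boldsymbol{y})f(\boldsymbol{y}),\qquad
\int f(\boldsymbol{x})q(\boldsymbol{x},\boldsymbol{y})\,d\boldsymbol{x}=f(\boldsymbol{y}).
$$

Put $D_t(\boldsymbol{x},\boldsymbol{y})=g_t(\boldsymbol{x})-g_{t+p}(\boldsymbol{y})$ and $v_t=\int g_t^2f$. Expanding the square and applying these three relations to its three terms, we obtain

$$
\iint D_t(\boldsymbol{x},\boldsymbol{y})^2f(\boldsymbol{x})q(\boldsymbol{x},\boldsymbol{y})\,d\boldsymbol{x}\,d\boldsymbol{y}
=v_t-2v_{t+p}+v_{t+p}=v_t-v_{t+p}. \tag{A3}
$$

The sum of (A3) over $t\ge p$ telescopes and is at most $v_p+\cdots+v_{2p-1}\le pB^2$. Since $f(\boldsymbol{x})q(\boldsymbol{x},\boldsymbol{y})>0$, the series $\sum_tD_t^2$ is finite almost everywhere, and so $D_t\to0$ almost everywhere. Finally, $g_t(\boldsymbol{x})-1=\int D_t(\boldsymbol{x},\boldsymbol{y})f(\boldsymbol{y})\,d\boldsymbol{y}$ and $|D_t|\le B$, so dominated convergence yields

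$$
\|P^t(\boldsymbol{x}_0,\cdot)-F\|=\int|g_t-1|f\le\iint|D_t(\boldsymbol{x},\boldsymbol{y})|\,f(\boldsymbol{x})f(\boldsymbol{y})\,d\boldsymbol{x}\,d\boldsymbol{y}\to0.\qquad\blacksquare
$$

**Proof of Corollary 1.** For (i), let $\lambda$ be the initial distribution. The distance to $F$ at time $t$ is at most $\int\|P^t(\boldsymbol{x},\cdot)-F\|\,\lambda(d\boldsymbol{x})$, which tends to zero by dominated convergence.

For (ii), the difference between the two expectations is, for $t\ge p$, bounded in absolute value by $\iint|h(\boldsymbol{x})|\,|D_t(\boldsymbol{x},\boldsymbol{y})|\,f(\boldsymbol{x})f(\boldsymbol{y})\,d\boldsymbol{x}\,d\boldsymbol{y}$. This also tends to zero by dominated convergence.

For (iii), we use the standard argument for bounded harmonic functions. Let $G$ be a shift-invariant event and $H(\boldsymbol{x})$ its probability when $\boldsymbol{y}_0=\boldsymbol{x}$. By the Markov property and Theorem 1, $H(\boldsymbol{x})=\int H(\boldsymbol{y})P^t(\boldsymbol{x},d\boldsymbol{y})\to\int Hf$, so $H$ equals a constant $c$. Under any initial distribution we then have $\Pr(G\mid\boldsymbol{y}_0,\ldots,\boldsymbol{y}_t)=H(\boldsymbol{y}_t)=c$ for all $t$. Thus $G$ is independent of the whole process, hence of itself, and $c\in\{0,1\}$.

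Now let $F(A)>0$ and take $G=\{\boldsymbol{y}_t\in A\text{ infinitely often}\}$. Then $c\ge\lim_tP^t(\boldsymbol{x},A)=F(A)>0$, so $c=1$. Together with the stationarity of $F$, this is positive Harris recurrence. The chain is aperiodic because $P^t(\boldsymbol{x},A)>0$ for every $\boldsymbol{x}$, every such $A$, and all large $t$. $\qquad\blacksquare$
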